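# Convolutional Filtering among Obstacles: Universal Convergence and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph filters are applied to navigation by sampling the free space of an environment and joining the samples that can see each other. Existing guarantees rest on the convergence of eigenpairs on a regular domain and do not cover this line-of-sight graph. We prove that its filters converge to Neumann filters on every open set of finite volume, although its eigenvalues can fail to converge for every bandwidth. We then determine the worst-case accuracy in the plane. If the boundary has $m$ components and length $\ell$, the minimax mean squared error from $n$ samples is of order $\min\{1,\ \ell/\sqrt{\log n}+m/\log n\}$. The line-of-sight graph attains this rate, and no algorithm making $n^2$ adaptive collision checks does better. In higher dimensions the analogous minimax error does not tend to zero. A random safety margin restores polynomial rates for arbitrary obstacles in every dimension.

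## 1. Introduction

Signals on a continuous domain are usually processed on a graph built from samples, so one needs to know how far the graph filter is from the continuous one. Wang, Ruiz and Ribeiro [1] bound this error on a smooth compact manifold by comparing eigenpairs. The application they use to illustrate the bound is navigation among obstacles. There they delete every edge that crosses an obstacle, and they observe that more samples give more successful trajectories.

That application lies outside the theory. A free space has a boundary, which may have corners, cusps, thin walls and narrow passages, and deleting edges changes the operator. We ask whether filtering on this graph converges, how the obstacles determine the error, and whether another use of the samples could do better.

**Contributions.** We bound the filtering error on an arbitrary open set by the energy lost when the set is slightly eroded, plus terms whose constants depend only on the dimension (Theorem 1). Filters and neural networks therefore converge with no assumption on the obstacles (Theorem 2). In the plane we estimate the erosion loss from the boundary length $\ell$ and the number $m$ of boundary components alone (Theorem 3). This leads to the main result, the minimax rate
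$$\min\Big\{1,\ \frac{\ell}{\sqrt{\log n}}+\frac m{\log n}\Big\},$$
which is sharp in all three parameters (Theorem 4). Polynomial rates hold on Lipschitz domains, and also for arbitrary obstacles inflated by a random margin (Theorem 5). Eigenvalue convergence is false in this generality (Proposition 1), so our proofs avoid it.

**Related Works.** Rates on closed manifolds are known for filters and networks [1–3] and for eigenpairs [4, 5]. With a Neumann boundary, spectral consistency holds on Lipschitz domains [6], and rates are known for smooth boundaries [7, 8]. Kassmann and Wagner [9] study continuum quadratic forms with a visibility constraint. On arbitrary bounded domains there are limit theorems, without rates or random sampling, for lattice walks [10] and for nonlocal energies [11].

Chambolle and Doveri [12] prove that planar Neumann problems depend continuously on the domain when $m$ and $\ell$ are bounded; see also [13]. Theorem 3 supplies a modulus of continuity for this result, and we know of no earlier one. Our lower bound uses the logarithmic conductance of a small opening, familiar from the Neumann sieve [14] and narrow escape [15]. We also borrow the kernel interpolation of graph signals [16, 17] and the use of dual fields for error bounds [18].

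## 2. Preliminary definitions

Throughout, $d\ge2$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

### 2.1 Filters on graphs

A graph with symmetric weights $w_{ij}\ge0$ has Laplacian $[\mathbf L\mathbf v]_i=\sum_jw_{ij}(v_i-v_j)$. A filter $\mathbf h$ with bounded frequency response $\hat h:[0,\infty)\to\mathbb R$ acts by $\mathbf h(\mathbf L)=\hat h(\mathbf L)$. As in [1], we mainly consider filters given by an impulse response, $\hat h(\lambda)=\int_0^\infty\tilde h(t)e^{-t\lambda}dt$.

**Definition 1 (Admissible filter).** A filter is admissible if $\tilde h\in C^2[0,\infty)$ and
$$\|\mathbf h\|_*:=\int_0^\infty(1+t)\big(|\tilde h|+|\tilde h'|+|\tilde h''|\big)\,dt<\infty .$$

All stable, strictly proper rational filters are admissible. The basic example is the Tikhonov filter $\mathbf r_t$, with response $1/(1+t\lambda)$. A *network* is a fixed finite composition of filter banks and pointwise Lipschitz nonlinearities.

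### 2.2 Filters on free spaces

A *free space* is any nonempty open set $\Omega\subset\mathbb R^d$ of finite volume $V$. We choose units so that $V\le1$. Its Neumann Laplacian $\mathcal L$ is the self-adjoint operator of the form $\int_\Omega|\nabla u|^2$ on $H^1(\Omega)$, and $\mathbf h(\mathcal L)=\hat h(\mathcal L)$. The spectrum need not be discrete. The operators $e^{-t\mathcal L}$ and $\mathbf r_t(\mathcal L)$ preserve positivity and constants.

Let $\delta(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$ and $\Omega_a=\{\delta>a\}$. Signals are extended by zero outside $\Omega$. For an open set $U$, put
$$J_t(U,f)=\min_{u\in H^1(U)}\int_U t|\nabla u|^2+(u-f)^2 .$$
This quantity increases with $U$ and lies in $[0,\|f\|^2]$, where $\|\cdot\|$ is the $L^2$ norm. For $U=\Omega$ the minimizer is $\mathbf r_t(\mathcal L)f$.

**Definition 2 (Erosion loss).** $\kappa_t(\rho,f)=J_t(\Omega,f)-J_t(\Omega_\rho,f)$.

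## 3. Convergence of filtering on sampled free spaces

### 3.1 Sampled free spaces as graphs

Let $x_1,\dots,x_n$ be independent and uniform in $\Omega$, and let $k_\epsilon(x)=(4\pi\epsilon)^{-d/2}e^{-|x|^2/4\epsilon}$. The *line-of-sight graph* has weights
$$w_{ij}=\frac V{n\epsilon}\,k_\epsilon(x_i-x_j)\,\mathbb 1\{[x_i,x_j]\subset\Omega\}$$
and Laplacian $\mathbf L_n$. For $V=1$ these are the weights in the experiment of [1]. We write $\|\mathbf v\|_n^2=\frac Vn\sum_iv_i^2$ and $\mathbf P_nf=(f(x_i))_{i\le n}$. The mean squared error of a filter is
$$\mathcal R(\mathbf h,f)=\mathbb E\,\big\|\mathbf h(\mathbf L_n)\mathbf P_nf-\mathbf P_n\mathbf h(\mathcal L)f\big\|_n^2 .$$
Let $\mathsf H$ be the Hilbert space of random graph signals with norm $(\mathbb E\|\cdot\|_n^2)^{1/2}$. Then $\mathbf P_n:L^2(\Omega)\to\mathsf H$ is an isometry, so $\mathcal R(\mathbf h,f)\le4\|\hat h\|_\infty^2\|f\|^2$.

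### 3.2 Convergence for arbitrary obstacles

We first separate the effect of sampling from the effect of geometry.

**Theorem 1.** *Let $0<\epsilon<1$ and $\rho=2\sqrt{(d+4)\epsilon\log(1/\epsilon)}$. For every free space, every $f\in L^2(\Omega)$ and every $t>0$,*
$$\mathcal R(\mathbf r_t,f)\le\kappa_t(\rho,f)+C\Big(\sqrt{\epsilon/t}+\sqrt{\epsilon t}+\frac1{n\epsilon^{d/2}}\Big)\|f\|^2 .$$

*Proof.* See Appendix A.1.

The obstacles enter only through the deterministic first term. That term always vanishes as $\rho\to0$, which gives the next result.

**Theorem 2.** *Let $\epsilon\to0$ and $n\epsilon^{d/2}\to\infty$. For every free space, every bounded continuous $\hat h$ and every $f\in L^2(\Omega)$, we have $\mathcal R(\mathbf h,f)\to0$. The same holds for the mean squared error of every network built from such filters.*

*Proof.* See Appendix A.2.

No eigengap, bandlimit or boundary regularity is needed. The effective degree $n\epsilon^{d/2}$ may diverge arbitrarily slowly.

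### 3.3 The minimax rate in the plane

Let $\mathcal C(m,\ell)$ be the class of connected free spaces $\Omega\subset(0,1)^2$ whose boundary has at most $m$ components and length $\mathcal H^1(\partial\Omega)\le\ell$. The shapes of the obstacles are unrestricted.

**Theorem 3.** *For $\Omega\in\mathcal C(m,\ell)$, $|f|\le1$ and $0<\rho\le1/2$,*
$$\kappa_1(\rho,f)\le C\Big(\frac{\ell}{\sqrt{\log(1/\rho)}}+\frac m{\log(1/\rho)}\Big).$$

*Proof.* See Appendix A.3.

This makes the theorem of [12] quantitative. Suppose that the complements of $\Omega,\Omega'\in\mathcal C(m,\ell)$ are within Hausdorff distance $\rho$, so that $U=\Omega\cap\Omega'$ contains $\Omega_\rho$ and $\Omega'_\rho$. The squared $H^1(U)$ distance from the minimizer on $\Omega$ to the minimizer on $U$ is at most $J_1(\Omega,f)-J_1(U,f)$, and likewise for $\Omega'$. So the squared $H^1(U)$ distance between the two Neumann solutions obeys the bound of Theorem 3.

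We now compare the graph filter with every other method. An *algorithm* knows $\mathbf h$, $f$ and the samples, and may be randomized. It asks at most $n^2$ adaptive questions of the form "is this polygonal path contained in $\Omega$?" and returns $\hat{\mathbf g}\in\mathbb R^n$. It may also be told $V$. Building the line-of-sight graph takes fewer than $n^2$ such questions.

**Theorem 4.** *Let $m\ge1$, $\ell\ge8$, $n\ge2$ and*
$$\Psi=\min\Big\{1,\ \frac{\ell}{\sqrt{\log n}}+\frac m{\log n}\Big\}.$$

*(a) Let $\epsilon=n^{-\gamma}$ with $0<\gamma<1$. For every admissible $\mathbf h$, every $\Omega\in\mathcal C(m,\ell)$ and $|f|\le1$,*
$$\mathcal R(\mathbf h,f)\le C_\gamma\|\mathbf h\|_*^2\,\Psi .$$
*Networks of admissible filters obey the same bound, with a constant depending on the network.*

*(b) Let $\mathbf h\neq0$ be admissible with $\tilde h\ge0$, and let $n\ge n_0(\mathbf h)$. For every algorithm there are $\Omega\in\mathcal C(m,\ell)$ and $|f|\le1$ with*
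$$\mathbb E\|\hat{\mathbf g}-\mathbf P_n\mathbf h(\mathcal L)f\|_n^2\ge c_{\mathbf h}\Psi .$$

*(c) For $d\ge3$, statement (b) holds with $\Psi$ replaced by $1$, over connected free spaces in $(0,1)^d$ with connected boundary of surface measure at most $2d+1$.*

*Proof.* See Appendix A.4.

Thus a small planar error $\eta$ can be guaranteed exactly when $\log n$ is at least of order $\ell^2/\eta^2+m/\eta$. The graph used in [1] is minimax optimal over the whole range $0<\gamma<1$.

The logarithm has a concrete cause. A door of width $n^{-3}$ escapes all collision checks, yet its conductance is of order $1/\log n$. This is enough to change the filter output throughout a room of side $1/\sqrt{\log n}$.

### 3.4 Polynomial rates

Such doors are absent from a fixed Lipschitz domain. Inflating the obstacles by a random margin also makes their effect small on average.

**Theorem 5.** *Let $n\ge2$, $\epsilon=n^{-2/(d+1)}$ and $\zeta=n^{-1/(d+1)}\sqrt{\log n}$.*

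*(a) If $\Omega$ is a bounded Lipschitz domain, then $\mathcal R(\mathbf h,f)\le C_\Omega\|\mathbf h\|_*^2\,\zeta$ for all admissible $\mathbf h$ and $|f|\le1$.*

*(b) Let $\Omega$ be any free space, $\|f\|\le1$, and let $a$ be uniform in $(0,a_0)$ with $a_0\le1$. Let $\mathcal R_a$ be the error for the free space $\Omega_a$, taken to be zero if $\Omega_a$ is empty. Then, for admissible $\mathbf h$ and $0<\theta<1/2$,*
$$\mathbb E_a\mathcal R_a(\mathbf r_1,f)\le C\,\frac\zeta{a_0},\qquad \mathbb E_a\mathcal R_a(\mathbf h,f)\le C_{d,\theta}\|\mathbf h\|_*^2\Big(\frac\zeta{a_0}\Big)^{\theta}.$$

*Proof.* See Appendix A.5.

In (b), the graph and the target filter both live on $\Omega_a$, the free space of a round agent of radius $a$. The constants do not depend on the obstacles. We do not claim that these exponents are sharp.

## 4. An example: the eigenvalues need not converge

The usual route to filter convergence fails even on a simply connected domain with discrete spectrum.

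**Proposition 1.** *Let $\Omega=\{(x,y):0<x<1,\ |y-x^2|<x^4\}$. Then $\mathcal L$ has discrete spectrum and $0$ is a simple eigenvalue. Yet for every fixed $j$, with probability tending to one, the first $j$ eigenvalues of $\mathbf L_n$ vanish for all $\epsilon$.*

*Proof.* The bi-Lipschitz map $(x,y)\mapsto(x,y-x^2)$ takes $\Omega$ to a connected domain with continuous boundary. Hence $H^1(\Omega)$ embeds compactly in $L^2(\Omega)$ [19, Theorem V.4.17], which gives the first claim.

If a segment with end abscissae $x,x'$ lies in $\Omega$, evaluating $y-x^2$ at its midpoint gives $(x-x')^2<8\max(x,x')^4$. For small $b$, a point with $x\le b$ therefore cannot see abscissa $2b$, and it sees only abscissae within $12b^2$ of its own. It thus sees area at most $Cb^6$.

Take $b=n^{-0.19}$. The number of samples with $x\le b$ is binomial with mean of order $nb^5\to\infty$. The probability that any of them has a neighbor is at most $Cn^2b^{11}\to0$. Each isolated node contributes a zero eigenvalue. ∎

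## 5. Conclusions

Line-of-sight graph filters converge among arbitrary obstacles, with error controlled by the erosion loss of the free space. In the plane their worst-case error is determined by the length and the number of components of the boundary, and it cannot be improved by any algorithm with a comparable number of collision checks. The worst case is logarithmic, while regularity or a random safety margin gives polynomial rates. Our results concern uniform sampling in Euclidean space and mean squared error.

## A. Appendix

### A.1 Proof of Theorem 1

We start with a standard duality, which needs no boundary regularity.

**Lemma 1.** *Let $u$ be the minimizer for $J_t(U,f)$. There are $F_j\in C_c^\infty(U;\mathbb R^d)$ with $F_j\to t\nabla u$ and $\operatorname{div}F_j\to u-f$ in $L^2(U)$. Moreover,*
$$J_t(U,f)=\sup_{F\in C_c^\infty(U;\mathbb R^d)}\int_U f^2-(f+\operatorname{div}F)^2-|F|^2/t,\tag{1}$$
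*and the supremum is approached along $F_j$.*

*Proof.* By the definition of weak derivatives, the orthogonal complement of $\{(\operatorname{div}F,F)\}$ is $\{(v,\nabla v):v\in H^1(U)\}$. The Euler–Lagrange equation says that $(u-f,t\nabla u)$ is orthogonal to the latter space. It therefore lies in the closure of the former.

With $G=\operatorname{div}F$, integrate $t|\nabla u|^2\ge2F\cdot\nabla u-|F|^2/t$ and $(u-f)^2\ge2G(u-f)-G^2$. The terms containing $u$ on the right cancel, which gives "$\ge$" in (1). Both inequalities become equalities in the limit along $F_j$. ∎

Put $N=n\epsilon^{d/2}$ and $\eta=\epsilon+1/N$. Since $\mathcal R(\mathbf r_t,f)\le4\|f\|^2$, we may assume that $\epsilon$ is small, $N$ is large and $\epsilon t\le1$. Let $k=k_{\epsilon/2}$, so that $k*k=k_\epsilon$. By the choice of $\rho$,
$$k(x)\le\epsilon^2\ \text{ for }|x|\ge\rho/2,\qquad\int_{|x|\ge\rho/2}k\le C\epsilon .\tag{2}$$
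For $z\in U:=\Omega_{\rho/2}$ define
$$b_0=\epsilon^2,\qquad b_i=\tfrac Vnk(z-x_i)\quad(1\le i\le n),\qquad p=\sum_{i\ge0}b_i,\qquad q=p-b_1 .$$

**Lemma 2.** *For $z\in U$,*
$$|\mathbb Ep-1|+\mathbb E(p-1)^2\le C\eta,\qquad\mathbb E[q^{-3};\,q<\tfrac12]\le C\eta,\qquad\mathbb Eq^{-3}\le1+C\eta .$$

*Proof.* Let $M=N/V\ge N$, so that $0\le b_i\le1/M$ for $i\ge1$. The first bound follows from (2) and independence, and it also holds for $q$. Chernoff's inequality gives $\mathbb P(q<1/2)\le e^{-cM}$.

Let $D\sqrt\epsilon$ be the distance from $z$ to $\{x_2,\dots,x_n\}$, and let $y_0=\rho/(2\sqrt\epsilon)$. Since $B(z,\rho/2)\subset\Omega$, we have $\mathbb P(D>y)\le e^{-cMy^d}$ for $y\le y_0$. The nearest sample and $b_0$ together give
$$q\ge cM^{-1}e^{-\min(D,y_0)^2/2}.$$
As $d\ge2$ and $M$ is large, it follows that $\mathbb Eq^{-6}\le CM^6$. Cauchy–Schwarz now gives the second bound.

For the third, use $q^{-3}\le1-3(q-1)+C(q-1)^2$ when $q\ge1/2$, and note that the right side is positive when $q<1/2$. ∎

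Since $q\le p$ is independent of $x_1$, symmetry gives, for $\varphi\ge0$ and nonincreasing $\psi\ge0$,
$$\mathbb E\Big[\psi(p)\sum_{i\ge1}b_i\varphi(x_i)\Big]\le(k*\varphi)(z)\,\mathbb E\psi(q).\tag{3}$$

**Step 1: reduction to a lower bound on the graph energy.** Let
$$\mathcal E_n(\mathbf v)=\frac V{2n}\sum_{i,j}w_{ij}(v_i-v_j)^2,\qquad I_n(\mathbf v)=t\,\mathcal E_n(\mathbf v)+\|\mathbf v-\mathbf P_nf\|_n^2 .$$
From now on $\mathbf v=\mathbf r_t(\mathbf L_n)\mathbf P_nf$ is the minimizer of $I_n$, and $u=\mathbf r_t(\mathcal L)f$. Expanding the quadratic functional gives
$$\|\mathbf v-\mathbf P_nu\|_n^2\le I_n(\mathbf P_nu)-I_n(\mathbf v).$$

For smooth $u$ and $[x,x+\xi]\subset\Omega$, we have $|u(x+\xi)-u(x)|^2\le\int_0^1|\xi\cdot\nabla u(x+s\xi)|^2ds$. Hence
$$\mathbb E\,\mathcal E_n(\mathbf P_nu)\le\frac1{2\epsilon}\int k_\epsilon(\xi)\int_\Omega|\xi\cdot\nabla u|^2\,dx\,d\xi=\int_\Omega|\nabla u|^2 .$$
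This extends to $H^1(\Omega)$ by the Meyers–Serrin density theorem. Therefore
$$\mathcal R(\mathbf r_t,f)\le J_t(\Omega,f)-\mathbb EI_n(\mathbf v).\tag{4}$$

**Step 2: interpolation.** Set $f_i=f(x_i)$ and $v_0=f_0=0$. On $U$ define, with sums over $i\ge0$,
$$\bar v=\frac1p\sum b_iv_i,\qquad S=\sum b_i(v_i-\bar v)^2,\qquad A=\sum b_if_i,\qquad B=\sum b_if_i^2 .$$
Then $pS=\frac12\sum_{i,j\ge0}b_ib_j(v_i-v_j)^2$.

For samples that see each other, we use $\int_Ub_ib_j\le(V/n)^2k_\epsilon(x_i-x_j)$. Samples that do not see each other cannot both lie in the ball $B(z,\rho/2)\subset\Omega$, so (2) gives $\int_Ub_ib_j\le2\epsilon^2(V/n)^2$ for them. Including the index $0$, we obtain
$$\int_UpS\le\epsilon\,\mathcal E_n(\mathbf v)+3\epsilon^2\|\mathbf v\|_n^2\le\frac{4\epsilon}t\|\mathbf P_nf\|_n^2 .\tag{5}$$
The last step uses that $t\mathcal E_n(\mathbf v)$ and $\|\mathbf v\|_n^2$ are each at most $\|\mathbf P_nf\|_n^2$.

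**Step 3: testing with a field.** Fix a deterministic $F\in C_c^\infty(U;\mathbb R^d)$ and let $G=\operatorname{div}F$. Differentiation gives
$$\nabla\bar v=\frac1{p\epsilon}\sum_{i\ge1}b_i(v_i-\bar v)(x_i-z).$$
With $T=\epsilon^{-1}\sum_{i\ge1}b_i(F\cdot(x_i-z))^2$, Cauchy–Schwarz yields $(F\cdot\nabla\bar v)^2\le ST/(\epsilon p^2)$. Hence
$$\frac t\epsilon\,pS\ge2F\cdot\nabla\bar v-\frac T{tp^3}.$$
Similarly,
$$\sum b_i(v_i-f_i)^2\ge p\bar v^2-2A\bar v+B-2\sqrt{SB}\ge2G\bar v-\frac{(A+G)^2}p+B-2\sqrt{SB}.$$
The integral over $U$ of the left side is at most $\|\mathbf v-\mathbf P_nf\|_n^2$. Add the two inequalities and integrate. The terms containing $\bar v$ cancel, and (5) gives
$$I_n(\mathbf v)+3t\epsilon\|\mathbf P_nf\|_n^2\ge\int_UB-\frac{(A+G)^2}p-\frac T{tp^3}-2\sqrt{SB}.\tag{6}$$

**Step 4: expectations.** Let $\alpha=\mathbb EA=k*f$ and $\beta=\mathbb EB=k*f^2\ge\alpha^2$. By (3) and Lemma 2,
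$$\mathbb E[T/p^3]\le(1+C\eta)|F|^2,\qquad\mathbb E[B/p]\le C\beta .$$
Together with (5) and Cauchy–Schwarz, the second bound gives $\mathbb E\int_U\sqrt{SB}\le C\sqrt{\epsilon/t}\,\|f\|^2$.

For the remaining term, put $Y=A+G$ and $\mu=\alpha+G$, and write
$$Y^2/p=2\mu Y-\mu^2p+(Y-\mu p)^2/p .$$
On $\{p\ge1/2\}$ the last term is at most $4(A-\alpha)^2+4\mu^2(p-1)^2$, and $\operatorname{Var}A\le\beta/N$. On $\{p<1/2\}$ it is at most $3(B+G^2/p+\mu^2)$, because $A^2\le pB$. By (3) and Lemma 2,
$$\mathbb E[Y^2/p]\le\mu^2+C\eta(\beta+G^2).$$
Thus (6) implies
$$\mathbb EI_n(\mathbf v)\ge\int_U\Big(\beta-(\alpha+G)^2-\frac{|F|^2}t\Big)-C\eta\int_U\Big(G^2+\frac{|F|^2}t\Big)-C\big(\eta+t\epsilon+\sqrt{\epsilon/t}\big)\|f\|^2 .$$

**Step 5: choice of the field.** Let $F$ run through the sequence of Lemma 1 for $J_t(U,\alpha)$, and call the minimizer $w$. The second integral tends to $J_t(U,\alpha)\le\|f\|^2$. The first tends to
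$$J_t(U,\alpha)+\int_U(\beta-\alpha^2)=\int k(\xi)\int_U\Big(t|\nabla w(z)|^2+(w(z)-f(z+\xi))^2\Big)dz\,d\xi .$$
The inner integral is at least $J_t(U+\xi,f)$, and $U+\xi\supset\Omega_\rho$ when $|\xi|<\rho/2$. By (2), the limit is at least $(1-C\epsilon)J_t(\Omega_\rho,f)$. Substituting in (4) proves the theorem. ∎

### A.2 Proof of Theorem 2

Every field in (1) for $U=\Omega$ is supported in some $\Omega_\rho$, so $\kappa_1(\rho,f)\to0$ as $\rho\to0$. Write $\Delta(\hat h)=\hat h(\mathbf L_n)\mathbf P_n-\mathbf P_n\hat h(\mathcal L)$. Then
$$\|\Delta(\hat h)\|\le2\|\hat h\|_\infty,\qquad\Delta(\hat h\hat g)=\hat h(\mathbf L_n)\Delta(\hat g)+\Delta(\hat h)\hat g(\mathcal L).$$
So the responses for which $\|\Delta(\hat h)f\|_{\mathsf H}\to0$ for all $f$ form a uniformly closed algebra. By Theorem 1 it contains $\hat r_1$, and by Stone–Weierstrass it contains $C_0[0,\infty)$.

For bounded continuous $\hat h$, the product formula with $\hat g=\hat r_1$ gives convergence on the range of $\mathbf r_1(\mathcal L)$. This range is dense, so convergence holds for all $f$.

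For networks, note that pointwise nonlinearities commute with $\mathbf P_n$ and are Lipschitz on $\mathsf H$. A filter whose continuum input is $f$ turns an input error $e$, measured in $\mathsf H$, into an output error at most
$$\|\hat h\|_\infty\,e+\mathcal R(\mathbf h,f)^{1/2}.\tag{7}$$
Induction over the layers finishes the proof. ∎

### A.3 Proof of Theorem 3

The plan is to complete each level curve of the minimizer on $\Omega_\rho$ to a cut of $\Omega$, using few small circles that each carry little flux.

A compact set $X\subset\mathbb C$ *separates* $x,y\notin X$ if they lie in different components of $\mathbb C\setminus X$. Eilenberg's criterion [20] states that $X$ does not separate them if and only if $(z-x)/(z-y)$ has a continuous logarithm on $X$. In particular, if a union of two disjoint compact sets separates two points, then one of the two sets does.

**Lemma 3.** *Let $X_0\subset\mathbb C$ be compact with at most $m$ components. Let $\mathcal F$ be a finite family of compact connected sets, each meeting $X_0$, and let $X=X_0\cup\bigcup\mathcal F$. Let $Z\subset\mathbb C\setminus X$ be finite. Then the union $X'$ of $X_0$ and some at most $2(m+|Z|)$ members of $\mathcal F$ separates the same pairs in $Z$ as $X$ does.*

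*Proof.* Start with $X'=X_0$. Add two members, possibly equal, whenever doing so lowers the number of components of $X'$ or strictly refines the partition of $Z$ by the components of $\mathbb C\setminus X'$. Adding members never raises that number or coarsens that partition. So the process stops within $m+|Z|$ steps.

Suppose that the final $X'$ does not separate $x,y\in Z$, and fix a logarithm of $(z-x)/(z-y)$ on $X'$. For any $\Gamma,\Gamma'\in\mathcal F$, the stopping rule shows that a logarithm exists on $X'\cup\Gamma\cup\Gamma'$. It also shows that each component of this set contains exactly one component of $X'$. After adding multiples of $2\pi i$, this logarithm therefore extends the fixed one.

The extension to each $\Gamma$ is unique, because $\Gamma$ is connected and meets $X'$. So the extensions agree on overlaps and define a continuous logarithm on $X$. Hence $X$ does not separate $x$ and $y$. ∎

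Replacing $f$ by $(1+f)/2$ divides $\kappa_1$ by four, so assume $0\le f\le1$. As $\kappa_1\le1$, we may assume that $\rho$ is small. Put
$$\Lambda=\log(1/\rho),\qquad s=\Lambda^{-1/2}>4\sqrt\rho,\qquad M=m+2\ell/s,\qquad\omega=M/\Lambda,\qquad Q=\{\delta\ge s\}.$$
We must show that $\kappa_1\le C\omega$.

An $s$-separated subset of a compact connected set of length $\ell'$ has at most $1+2\ell'/s$ points. So $\partial\Omega$ is covered by at most $M$ discs of radius $s$, and
$$|\{0<\delta\le2s\}|\le9\pi Ms^2=9\pi\omega .\tag{8}$$

Let $u$ and $v$ be the minimizers on $\Omega$ and $\Omega_\rho$. Both take values in $[0,1]$, and $\int|\nabla v|^2\le1$. By Lemma 1 and (8), we can choose $F\in C_c^\infty(\Omega;\mathbb R^2)$, with $G=\operatorname{div}F$, such that
$$\|F-\nabla u\|^2\le\frac1\Lambda,\qquad\int_{\Omega\setminus Q}(|G|+G^2)\le C\omega,\qquad J_1(\Omega,f)\le\omega-\int_\Omega(2Gf+G^2+|F|^2).\tag{9}$$
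We claim that
$$\Big|\int_QGv\Big|\le\int_{\Omega_\rho}|F||\nabla v|+C\omega .\tag{10}$$
This proves the theorem, because (9) and (10) give
$$J_1(\Omega_\rho,f)\ge\int_{\Omega_\rho}\big(2|F||\nabla v|-|F|^2\big)+\int_Q\big(2G(v-f)-G^2\big)\ge J_1(\Omega,f)-C\omega .$$

**Step 1: circles with small flux.** This is the Courant–Lebesgue argument. Fix $y\in\partial\Omega$. Let $\chi$ equal $1$ on $B(y,\rho^{1/2})$, vanish outside $B(y,\rho^{1/4})$, and be affine in $\log|x-y|$ in between. Testing the equation of $u$ with $\chi^2u$ gives
$$\int_\Omega\chi^2|\nabla u|^2\le4\int|\nabla\chi|^2+2\int\chi^2\le C/\Lambda .$$
By Cauchy–Schwarz and (9),
$$\int_{3\rho}^{\sqrt\rho}\Big(\int_{\partial B(y,r)}|F|\Big)^2\frac{dr}{2\pi r}\le\int_{B(y,\sqrt\rho)}|F|^2\le\frac C\Lambda .$$
Since $\int_{3\rho}^{\sqrt\rho}dr/r\ge c\Lambda$, some closed disc $D$ centered at $y$, with radius in $[3\rho,\sqrt\rho]$, satisfies
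$$\int_{\partial D}|F|\le C/\Lambda .\tag{11}$$

Choose such discs at a finite $\rho/2$-dense subset of $\partial\Omega$, and let $W$ be $\Omega$ minus their union. Then $W$ is open and $\{\delta\ge s/4\}\subset W\subset\overline W\subset\Omega_{2\rho}$. We prove (10) with $W$ in place of $\Omega_\rho$. By mollification we may assume that $v$ is smooth on $\Omega_{2\rho}$, with $0\le v\le1$ and $\int_W|\nabla v|^2\le1$.

**Step 2: level curves.** Almost every $\tau\in(0,1)$ is a regular value of $v$ on $\Omega_{2\rho}$ and of its restrictions to the chosen circles. For such $\tau$, the set $\{v=\tau\}\cap W$ is a finite disjoint union of loops and of open arcs ending on the circles.

Call an arc *long* if it meets $\{\delta\ge s/2\}$, and let $N(\tau)$ count the long arcs. Each has length at least $s/4$ in $W\setminus Q$. The coarea formula, Cauchy–Schwarz and (8) give
$$\int_0^1N(\tau)\,d\tau\le\frac4s\int_{W\setminus Q}|\nabla v|\le C\sqrt M\le CM .\tag{12}$$

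Let $X$ be the union of $\partial\Omega$, all the discs and all the arcs. At most $36M+N(\tau)$ components of $\mathbb R^2\setminus X$ meet $Q$. To see this, first omit the long arcs. A component meeting $Q$ then contains a point with $\delta=s$, found by moving toward the nearest boundary point. It also contains the disc of radius $s/2$ about that point. By (8), there are at most $36M$ such components. Restoring a long arc splits one component into at most two, since every new component borders one of the two sides of the arc.

**Step 3: discarding most discs.** Let $Z$ contain one point from each component of $\mathbb R^2\setminus X$ that meets $Q$. Apply Lemma 3 with $X_0=\partial\Omega$. The family consists of the discs, and of the closed arcs each united with one disc containing an endpoint. The resulting $X'$ uses at most $C(M+N(\tau))$ discs, and it separates any two points of $Q\setminus X$ that $X$ separates.

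Let $\Gamma$ be the union of the loops, which is compact and disjoint from $X$. If $x,y\in Q$ and $v(x)>\tau>v(y)$, then $X\cup\Gamma$ separates them. So $X$ or $\Gamma$ separates them, and therefore $X'\cup\Gamma$ does.

Let $E$ be the union of the components of $\mathbb R^2\setminus(X'\cup\Gamma)$ that meet $Q\cap\{v>\tau\}$. Then $E\subset\Omega$, and $E\cap Q=Q\cap\{v>\tau\}$ up to a null set. The set $\partial E\cap\Omega$ lies in $\{v=\tau\}\cap\overline W$ and the retained circles. It has finite length, so the Gauss–Green formula applies to the compactly supported field $F$ on $E$. With (9) and (11) it gives
$$\Big|\int_{Q\cap\{v>\tau\}}G\Big|\le\int_{\{v=\tau\}\cap W}|F|\,d\mathcal H^1+\frac{C(M+N(\tau))}\Lambda+C\omega .$$
Integrating over $\tau$ and using the coarea formula and (12) proves (10). ∎

### A.4 Proof of Theorem 4

The following lemma passes from the Tikhonov filter to all admissible filters.

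**Lemma 4.** *For admissible $\mathbf h$, $\ \mathcal R(\mathbf h,f)\le C\|\mathbf h\|_*^2\sup_{t\ge0}\mathcal R(\mathbf r_1,e^{-t\mathcal L}f)$.*

*Proof.* We have
$$\hat h(\lambda)-\hat h(\mu)=\big(\hat r_1(\lambda)-\hat r_1(\mu)\big)\cdot(1+\lambda)(1+\mu)\iint\tilde h(s+t)e^{-s\lambda-t\mu}\,ds\,dt .$$
Integrating by parts in $s$ and $t$ shows that the factor after the dot is the Laplace transform of
$$\nu=\tilde h(0)\,\delta_0\otimes\delta_0+(\tilde h+\tilde h')\,ds\otimes\delta_0+\delta_0\otimes(\tilde h+\tilde h')\,dt+(\tilde h+2\tilde h'+\tilde h'')(s+t)\,ds\,dt,$$
where $\delta_0$ is the unit mass at $0$. The total variation of $\nu$ is at most $C\|\mathbf h\|_*$.

Both sides of the first identity are Laplace transforms of finite measures on $[0,\infty)^2$, so these measures agree. Integrating $e^{-s\mathbf L_n}\mathbf P_ne^{-t\mathcal L}f$ against them gives
$$\Delta(\hat h)f=\int e^{-s\mathbf L_n}\,\Delta(\hat r_1)\,e^{-t\mathcal L}f\ d\nu(s,t).$$
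Take norms in $\mathsf H$. ∎

**Part (a).** We have $|e^{-t\mathcal L}f|\le1$ and, for large $n$, $\log(1/\rho)\ge c_\gamma\log n$. The other terms in Theorem 1 are polynomially small. Lemma 4 and Theorems 1 and 3 give the bound, with the trivial estimate on $\mathcal R$ covering $\Psi=1$ and small $n$. Admissible filters preserve boundedness, so (7) extends the bound to networks.

**Part (b).** Let $\Lambda=\log n$. In this part, constants may depend on $\mathbf h$.

*Construction.* We place $K$ rectangular *rooms* in the unit square. Each has width $b$ and height $H$, with $bH=1/\Lambda$ and $1/\Lambda\le b,H\le1$. The mirror image of a room across its top side is its *porch*. The top side is a wall containing a *door*, an open interval of length $w$ whose center is uniform in the middle third of that side. The free space $\Omega^w$ is the square minus the walls. We use one of two layouts.

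1. Take $b=H=\Lambda^{-1/2}$ and $K=\lfloor\min(\ell\sqrt\Lambda/8,\Lambda/5)\rfloor$. All four sides of each room are walls. The rooms sit side by side in rows that start at the left edge and stay in the left half. Rows of rooms alternate with rows of porches. The boundary is connected and has length at most $4+4Kb\le\ell$.

2. Take $K=\lfloor\min(m,\Lambda/2)\rfloor$, $b=1/K$ and $H=K/\Lambda$. The rooms tile the bottom strip of the square, and only their top sides are walls. The boundary has $K$ components and length at most $5$.

In both layouts the rooms and porches have disjoint interiors, and $\Omega^w\in\mathcal C(m,\ell)$ for small $w>0$. The layout with larger $K$ has $K/\Lambda\ge c\Psi$, and we use it. Let $f$ be the indicator of the union of the rooms, so $\|f\|^2=K/\Lambda$. Let $g^w$ be the output of the continuum filter on $\Omega^w$.

*The doors change the output.* Since $\tilde h\ge0$, the difference $\hat h(0)-\hat h(\lambda)$ lies between two positive multiples of $\lambda/(1+\lambda)$. Also $J_1=\langle f,\mathcal L(1+\mathcal L)^{-1}f\rangle$. Hence
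$$c\,J_1(\Omega^w,f)/\|f\|\le\|\hat h(0)f-g^w\|\le C\,J_1(\Omega^w,f)^{1/2}.\tag{13}$$

Fix $w=n^{-3}$. In the union of a room, its door and its porch, take the following chain of squares. It covers the room by squares of side comparable to $\min(b,H)$, shrinks geometrically toward the door, crosses it at size $w$, and does the reverse in the porch. The squares have bounded overlap, and consecutive ones share a fixed fraction of their areas. Their number is
$$O\big(b/H+H/b+\log(1/w)\big)=O(\Lambda).$$

Let $v\in H^1(\Omega^w)$, and let $I$ be the integral of $|\nabla v|^2+(v-f)^2$ over this room and porch. By the planar Poincaré inequality and Cauchy–Schwarz, the means of $v$ on any two squares of the chain differ by at most $C\sqrt{\Lambda I}$. The room has area $1/\Lambda$, so one of its squares has mean within $C\sqrt{\Lambda I}$ of $1$. Likewise one square of the porch has mean within $C\sqrt{\Lambda I}$ of $0$. Thus $I\ge c/\Lambda$, and summing over the rooms gives $J_1(\Omega^w,f)\ge cK/\Lambda$.

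On the other hand, $J_1(\Omega^{w'},f)\to0$ as $w'\to0$, uniformly in the door centers. This follows by testing with $f$ times a logarithmic cutoff that vanishes near the doors. By (13), we can fix $w'\in(0,w)$ such that, for all door centers,
$$\|g^w-g^{w'}\|^2\ge cK/\Lambda,\qquad|g^w-g^{w'}|\le\hat h(0).\tag{14}$$

*The doors are not found.* All these free spaces have full measure in the square, so we may use the same samples for each. Run the algorithm with the doors closed. This run is independent of the door centers.

Opening the doors preserves every positive answer. For each negative answer, fix the first blocked point of the queried path. The answer is preserved unless that point lies in a door, which has probability at most $3w/b\le3\Lambda/n^3$. So, outside an event of probability at most $3\Lambda/n$, the algorithm returns the same vector on $\Omega^w$ and $\Omega^{w'}$.

By (14), the sum of its two mean squared errors, averaged over the door centers, is at least
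$$\tfrac12\big(cK/\Lambda-3\hat h(0)^2\Lambda/n\big)\ge c\Psi$$
for large $n$. Hence one of these free spaces has error at least $c\Psi$.

**Part (c).** Use the second layout with $K=\lfloor\Lambda/2\rfloor$ and take its product with $(0,1)^{d-2}$. Every wall now touches the surface of the cube. The boundary is therefore connected, and its measure is at most $2d+1$. On functions of the first two coordinates, the Neumann filter acts as it does in the plane. The argument for (b) applies with $K/\Lambda\ge1/3$. ∎

### A.5 Proof of Theorem 5

**Part (a).** We use a standard inward deformation; compare [21]. Patching the inward directions of the Lipschitz charts gives a smooth compactly supported field $\xi$ such that $\Phi=\mathrm{id}+\rho\xi$ maps $\Omega$ into $\Omega_\rho$ for small $\rho$. Let $v$ be the minimizer on $\Omega_\rho$, so $|v|\le1$ and $\|\nabla v\|\le1$. With constants depending on $\Omega$,
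$$\int_\Omega|\nabla(v\circ\Phi)|^2\le(1+C\rho)\int_{\Omega_\rho}|\nabla v|^2,\qquad\|v\circ\Phi-v\|_{L^2(\Omega_{C'\rho})}\le C\rho,\qquad|\Omega\setminus\Omega_{C'\rho}|\le C\rho,$$
where $C'=1+\|\xi\|_\infty$. Using $v\circ\Phi$ as a competitor on $\Omega$ gives $\kappa_1(\rho,f)\le C\rho$. Theorem 1 and Lemma 4 finish the proof.

**Part (b).** We have $(\Omega_a)_\rho=\Omega_{a+\rho}$, so the erosion losses telescope:
$$\int_0^{a_0}\big(J_t(\Omega_a,f)-J_t(\Omega_{a+\rho},f)\big)\,da\le\int_0^\rho J_t(\Omega_a,f)\,da\le\rho .$$
Put $\sigma=\zeta/a_0$, which we may assume is at most $1$, and $\psi(z)=z^{1/4}+z^{-1/4}$. The constant in Theorem 1 is the same for every $\Omega_a$. Therefore
$$\mathbb E_a\mathcal R_a(\mathbf r_t,f)\le C\sigma\,\psi(t)^2\qquad(t>0).\tag{15}$$
The case $t=1$ is the first claim.

For the second, include the average over $a$ in the norm of $\mathsf H$, and consider
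$$\phi(z)=z\big[(z+\mathbf L_n)^{-1}\mathbf P_n-\mathbf P_n(z+\mathcal L)^{-1}\big]f .$$
Since $\theta<1/2$, we can choose $\pi/2<\beta'<\beta<\pi$ with $1-\beta'/\beta=\theta$. The function $\phi/\psi$ is analytic and bounded by $C_\beta$ in the sector $|\arg z|\le\beta$. By (15), its norm is at most $C\sqrt\sigma$ on the positive axis. The three-lines theorem in the variable $\log z$ gives
$$\|\phi(z)\|_{\mathsf H}\le C_\theta\,\psi(|z|)\,\sigma^{\theta/2}\qquad(|\arg z|\le\beta').$$

Let $\Gamma_t$ consist of the rays $\arg z=\pm\beta'$, $|z|\ge1/t$, joined by the circular arc through $1/t$. Then
$$\big\|(e^{-t\mathbf L_n}\mathbf P_n-\mathbf P_ne^{-t\mathcal L})f\big\|_{\mathsf H}=\Big\|\frac1{2\pi i}\int_{\Gamma_t}e^{tz}\phi(z)\frac{dz}z\Big\|_{\mathsf H}\le C_\theta\,\psi(t)\,\sigma^{\theta/2}.$$
Integrate against $|\tilde h(t)|\,dt$ and use $\int_0^\infty|\tilde h|\psi\le C\|\mathbf h\|_*$. ∎
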